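# A sharp bound on the last interspike interval of a calcium-terminated burst

Claude

*Autonomous unpublished manuscript*

**Abstract.** The last interspike interval of a burst is studied for an auto-connected neuron, and more generally whenever the probability of halting after a spike is a nondecreasing function of one calcium level. Calcium is assumed to add linearly and to decay as a positive sum of exponentials, with longest time constant $\tau$. For bursts started from rest and containing $\langle M\rangle$ intervals on average, the mean last interval exceeds the mean interval by less than $\tau/\langle M\rangle$, whatever the noise and the firing mechanism. The constant $\tau$ is optimal. For single-exponential Markov models in their quasi-stationary regime, the last interval is strictly shorter on average, provided that halting does depend on calcium and that the survival probability per spike is at least $e^{-t_r/\tau}$, where $t_r$ is the refractory period. This threshold is optimal too.

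---

How self-sustained neuronal activity comes to an end is a basic question about short-term memory and episodic rhythms. Activity may be worn out by a slowly accumulating depression [1], or switched off by a brief excess of excitation [2]. Intermediate time scales are governed by calcium-dependent adaptation, which correlates successive interspike intervals (ISI) [3]. These correlations have been calculated for weak adaptation [4] and for weak noise [5], where they give an estimate of the adaptation time. They have also been followed numerically during the onset of firing [6]. All these interval theories concern trains that never stop. Threshold crossings of an accumulating variable have been studied for independent intervals [7], that is, without feedback on the firing.

A simple system in which firing does stop is a cultured neuron connected to itself (autapse), where one triggered spike starts a burst of random duration [8]. In Cocco's model of this system [9], a slow depolarizing current and random synaptic miniatures compete with a calcium-dependent potassium current. Cocco observed that a burst can end either through a run of weak miniatures, or through a very short ISI that raises the calcium. She contrasted this noise-driven halting with slow depression. Her calculation of burst durations then treats the ISIs as independent, so that the last one is distributed like any other.

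Is the last interval in fact shorter or longer than the others? Bursts tend to halt when calcium is high. High calcium is produced by short intervals, but it also produces long ones, and an adapting neuron slows down as calcium builds up. We show here that the second effect can prevail only by a margin that vanishes for long bursts (Theorem 1), and we find when the first prevails strictly (Theorem 2). No expansion in the noise or in the strength of adaptation is made.

A burst is a random sequence of spike times $s_0<s_1<\dots<s_M$, with intervals $t_n=s_n-s_{n-1}$ and duration $B=s_M-s_0$. Isolated spikes are discarded, so that $M\ge1$. We assume that $\langle M\rangle$ and $\langle B\rangle$ are finite, and compare
$$
L=\langle t_M\rangle\qquad\text{and}\qquad \bar t=\langle B\rangle/\langle M\rangle ,
$$
the mean last interval and the mean of the pooled ISI histogram. Two hypotheses are needed.

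1. The burst starts from rest, and every spike adds the same calcium transient. The level just after spike $n$ is
$$
c_n=\sum_{m=0}^{n}\eta(s_n-s_m),\qquad \eta(u)=\sum_j a_j\,e^{-u/\tau_j},\tag{1}
$$
with finitely many $a_j>0$. We write $\tau=\max_j\tau_j$.

2. Given the spikes up to spike $n\ge1$, the burst halts there with probability $d(c_n)$, where $d$ is nondecreasing.

Nothing is assumed about when the next spike occurs if the burst goes on. Both hypotheses hold for the calcium Markov chain of [9], with $\eta(u)=Ca^{sp}e^{-u/t_{Ca}}$; see note [10].

**Theorem 1.** *Under hypotheses 1 and 2,*
$$
\langle M\rangle\,(L-\bar t\,)\;\le\;\beta(L)\;<\;\tau,\qquad \beta(u)=\frac{u}{e^{u/\tau}-1}.\tag{2}
$$
*The constant $\tau$ cannot be lowered, even for a single exponential and arbitrarily long bursts.*

Noise plays no part in the first step of the proof, which compares one fixed train with a regular train of period $P$. Put
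$$
H(u)=\sum_{k\ge0}\eta(u+kP),\qquad c^*(P)=H(0).
$$
Thus $c^*(P)$ is the post-spike level sustained by the regular train. It decreases continuously from $\infty$ to $\eta(0)$ as $P$ goes from $0$ to $\infty$, while $\beta(P)$ decreases from $\tau$ to $0$.

**Lemma.** *For every finite train obeying (1) and every $P>0$,*
$$
\sum_{n\ge1:\;c_n>c^*(P)}(P-t_n)\ \ge\ 0,\qquad\quad
\sum_{n\ge1:\;c_n\le c^*(P)}(P-t_n)\ \le\ \beta(P).\tag{3}
$$

*Proof.* Let $\xi_n=P-t_n$ and $X_n=c_n-c^*(P)$. Since $\eta(u)=H(u)-H(u+P)$, regrouping (1) gives
$$
X_n=\sum_{m=1}^{n}\big[H(s_n-s_{m-1})-H(s_n-s_m+P)\big]-H(s_n-s_0+P).
$$
The function $h=-H'$ is a positive sum of decaying exponentials, so it is decreasing and log-convex.

For $m\ge1$, let $I_m$ be the segment with endpoints $s_{m-1}$ and $s_m-P$, in whichever order they come. These endpoints differ by $\xi_m$. Let $I_0=(-\infty,s_0-P]$. For $1\le m\le n$, call $K_{nm}$ the average of $h(s_n-s)$ over $s\in I_m$, or its value if $I_m$ is a point. Put
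$$
K_{n0}=b_n=\int_{I_0}h(s_n-s)\,ds=H(s_n-s_0+P).
$$
With $K$ the lower triangular matrix $(K_{nm})_{1\le m\le n\le M}$, we have the exact identity
$$
X=K\xi-b .\tag{4}
$$
The matrix $K$ depends on the train. However, both the left and the right endpoint of $I_m$ are nondecreasing in $m\ge0$, for any train. This has three consequences.

(a) $K_{nm}$ is nondecreasing in $m$ for $1\le m\le n$, because $h(s_n-s)$ increases with $s$.

(b) $K_{n+1,m}/K_{nm}$ is nonincreasing in $m$ for $0\le m\le n$. Indeed, this ratio is the average over $I_m$ of $h(s_{n+1}-s)/h(s_n-s)$ with the fixed weight $h(s_n-s)$. The averaged function is nonincreasing in $s$ by log-convexity, so the average cannot grow when an endpoint moves to the right.

(c) $b_n\le\beta(P)K_{n1}$. To see this, compare $I_1$ with $[s_0-P,s_0]$, which gives $K_{n1}\ge\eta(s_n-s_0)/P$. Moreover $\eta(u+kP)\le e^{-kP/\tau}\eta(u)$, so that $b_n\le\eta(s_n-s_0)/(e^{P/\tau}-1)$.

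Properties (a) and (b) fix the signs of $R=K^{-1}$. This step is Kaluza's argument [11], in a non-convolution form known in numerical analysis [12]. We include it for completeness. For $m\ge0$, let $y$ solve
$$
\sum_{l=m+1}^{n}K_{nl}\,y_l=K_{nm},\qquad m<n\le M .
$$
Then $y_{m+1}>0$. If $y_{m+1},\dots,y_n\ge0$, property (b) gives
$$
K_{n+1,n+1}\,y_{n+1}\ \ge\ K_{n+1,m}-\frac{K_{n+1,m}}{K_{nm}}\sum_{l=m+1}^{n}K_{nl}\,y_l=0 .
$$
Hence $y\ge0$. For $m=0$ this says that $Rb\ge0$. For $m\ge1$ it says that $R_{nm}=-y_n/K_{mm}\le0$ when $n>m$.

The column sums $r_m=\sum_nR_{nm}$ satisfy $\sum_{n\ge m}r_nK_{nm}=1$. They are nonnegative by downward induction, since $r_M>0$ and, by (a),
$$
r_mK_{mm}\ \ge\ 1-\sum_{n\ge m+1}r_nK_{n,m+1}=0 .
$$
Property (c) now yields
$$
\sum_n(Rb)_n=\sum_nr_nb_n\le\beta(P)\sum_nr_nK_{n1}=\beta(P).\tag{5}
$$

Finally, for any set $S$ of indices, (4) gives
$$
\sum_{n\in S}\xi_n=\sum_mX_m\Big(\sum_{n\in S}R_{nm}\Big)+\sum_{n\in S}(Rb)_n .
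$$
The last sum lies between $0$ and $\beta(P)$. The bracket is at least $r_m\ge0$ if $m\in S$, and at most $0$ if $m\notin S$. Every term of the sum over $m$ is therefore nonnegative for $S=\{X>0\}$, and nonpositive for $S=\{X\le0\}$. This proves (3). ∎

*Proof of Theorem 1.* We now average over bursts. Write $\mu[F]=\langle\sum_{n=1}^MF(t_n,c_n)\rangle$. Hypothesis 2 gives $\langle F(t_M,c_M)\rangle=\mu[F\,d(c)]$. In particular $\mu[d]=1$ and $\mu[t\,d]=L$.

The function $u\mapsto\langle M\rangle u-\beta(u)$ increases from $-\tau$ to $\infty$. Let $P$ be the point where it equals $\langle B\rangle$, so that $\mu[P-t]=\beta(P)$. We claim that
$$
\mu\big[(P-t)\,\mathbf 1_{c>x}\big]\ge0\qquad\text{for every }x.\tag{6}
$$
If $x\le\eta(0)$, the indicator is always $1$ and the claim holds. Otherwise $x=c^*(P')$ for some $P'>0$. If $P'\le P$, the claim follows from the first inequality in (3) at period $P'$. If $P'>P$, the second inequality gives
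$$
\mu\big[(P-t)\mathbf 1_{c\le x}\big]\le\mu\big[(P'-t)\mathbf 1_{c\le x}\big]\le\beta(P')\le\beta(P)=\mu[P-t],
$$
which is again (6).

By dominated convergence, (6) also holds for $\mathbf 1_{c\ge x}$. Now $d=\int_0^1\mathbf 1_{d>v}\,dv$, and each set $\{d>v\}$ is empty or an upper half-line. Hence $\mu[(P-t)d]\ge0$, that is, $L\le P$. It follows that $\langle M\rangle L-\beta(L)\le\langle B\rangle$, which is (2).

For optimality, take $\eta(u)=ae^{-u/\tau}$, an integer $J\ge2$, and $P=\tau\ln[J/(J-1)]$. Then $c^*(P)=Ja$ and $\beta(P)=(J-1)P$. Consider $J-1$ intervals of small length $\epsilon$, followed by any positive number of intervals of length $P$. Calcium increases strictly from spike to spike, so a step function $d$ halts this burst at its last spike. We find $M(L-\bar t\,)=(J-1)(P-\epsilon)$. This tends to $\beta(L)$ as $\epsilon\to0$, and $\beta(L)\to\tau$ as $J\to\infty$. ∎

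The same proof, with only the first inequality in (3), gives a useful complement. If $d$ vanishes for $c\le c^*(P_0)$, then $L\le P_0$. This is the situation when the slow current alone sustains firing at moderate calcium, as it does in the two-week neurons of [9].

The extremal bursts above owe their positive excess $L-\bar t$ to the fast onset from rest. To remove this transient we turn to the regime in which the ISI distribution is calculated in [9]. Calcium now follows a Markov chain
$$
c'=a+c\,e^{-t/\tau},\qquad 0<t_r\le t\le t_{\max}.\tag{7}
$$
The law of $t$ given $c$ is arbitrary, and the chain halts with a nondecreasing probability $d(c)$. With $\rho=e^{-t_r/\tau}$, calcium stays in $[a,c_\infty]$, where $c_\infty=a/(1-\rho)$.

Let $T$ be the transition kernel, of total mass $1-d(c)$. As in [9], we take as given a quasi-stationary distribution $Q$ on $[a,c_\infty]$, meaning that $QT=\lambda Q$ with $0<\lambda<1$. The eigenvalue $\lambda=1-Q[d]$ is the survival probability per spike. Let $\bar t_Q$ and $L_Q$ be the mean interval and the mean last interval of bursts started from $Q$.

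**Theorem 2.** *For the chain (7), with $\psi(c)=\lambda\ln(c-a)-\ln c$,*
$$
\bar t_Q-L_Q\ \ge\ \frac{\tau}{\lambda(1-\lambda)}\,\mathrm{Cov}_Q(\psi,d).\tag{8}
$$
*If $\lambda\ge\rho$ and $d$ is not $Q$-almost surely constant, then $L_Q<\bar t_Q$. For every $0<\lambda<\rho$ there is a chain of this form with $L_Q>\bar t_Q$.*

*Proof.* Split $Q=\lambda Q_s+(1-\lambda)Q_d$. Here $Q_s=(1-d)Q/\lambda$ and $Q_d=d\,Q/(1-\lambda)$ are the calcium distributions at spikes that are, respectively are not, followed by another spike. Consider one completed step $(c,t,c')$ started from $Q$. Then $c$ has law $Q_s$, $c'$ has law $Q$, and
$$
t=\tau\ln c-\tau\ln(c'-a),\qquad \bar t_Q=\langle t\rangle,\qquad L_Q=\frac{\langle t\,d(c')\rangle}{1-\lambda}.
$$
All logarithms are bounded, because $t\le t_{\max}$.

We use a rearrangement inequality of Hardy–Littlewood type [13]. For every level $x$,
$$
(\mathbf 1_{c>x}-\mathbf 1_{c'>x})\,(d(c')-d(x))\le0 .
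$$
Also $Q_s(c>x)\le Q(c>x)$, since $1-d$ is nonincreasing. Averaging therefore gives $\langle\mathbf 1_{c>x}\,d(c')\rangle\le\langle\mathbf 1_{c'>x}\,d(c')\rangle$. Integrating against $dx/x$ over $[a,c_\infty]$, we obtain $\langle d(c')\ln c\rangle\le(1-\lambda)Q_d[\ln c]$. Consequently
$$
\frac{\bar t_Q-L_Q}{\tau}\ \ge\ (Q_s-Q_d)[\ln c]+(Q_d-Q)[\ln(c-a)]=(Q_d-Q_s)[\psi],
$$
where we used $Q_d-Q=\lambda(Q_d-Q_s)$. Since $Q_d-Q_s=(d-Q[d])\,Q/[\lambda(1-\lambda)]$, this is (8).

The derivative
$$
\psi'(c)=\frac{a-(1-\lambda)c}{c\,(c-a)}
$$
shows that $\psi$ is strictly increasing up to $a/(1-\lambda)$. If $\lambda\ge\rho$, this point is at least $c_\infty$. The covariance of a strictly increasing function with a nonconstant nondecreasing one is positive, so $L_Q<\bar t_Q$.

For $\lambda<\rho$ we build a chain on $k\ge3$ levels $z_1<\dots<z_k$. Fix $z_1\in(a,c_\infty)$. For $j\le k-2$, level $z_j$ leads to $z_{j+1}=a+\rho z_j$ after an interval $t_r$. Level $z_{k-1}$ leads, after an interval $t_r+\delta$, to the midpoint $z_k$ of $z_{k-1}$ and $a+\rho z_{k-1}$. This determines $\delta$ through
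$$
\rho z_{k-1}(1-e^{-\delta/\tau})=\tfrac12(1-\rho)\rho^{k-2}(c_\infty-z_1),
$$
so that $\delta\ge C\rho^k$ with $C>0$ independent of $k$. From $z_k$, the chain returns to $z_1$ with probability $\lambda^k$ and halts otherwise. The return interval $t'=\tau\ln[z_k/(z_1-a)]$ exceeds $t_r+\delta$ and is bounded in $k$.

The weights $Q_j=\lambda^{k-j}Q_k$ solve $QT=\lambda Q$. We have $L_Q=t_r+\delta$ and $\bar t_Q=t_r+Q_k\delta+Q_1(t'-t_r)$. Hence
$$
L_Q-\bar t_Q\ \ge\ Q_k\big(\lambda C\rho^k-\lambda^{k-1}t'\big),
$$
which is positive for large $k$. ∎

In this example higher calcium never shortens the next interval, so the threshold remains optimal among adapting chains. The condition $\lambda\ge\rho$ asks that the mean number of intervals, $1/(1-\lambda)$, be at least $1/(1-\rho)$. The parameters of [9] are $t_{Ca}=0.33$ s and $t_r=10$, $16$, $85$ ms at two, three and four weeks. Means of $34$, $22$ and $5$ intervals are then sufficient.

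Three examples show the limits of Theorem 1. Each begins with a regular stretch of period $P$, followed by a long pause. The calcium left after the pause is small uniformly in the length of the stretch. Lengthening the stretch gives $M\to\infty$ and $\bar t\to P$.

1. *The exponential is a borderline shape.* Let $\eta$ be positive, decreasing, $C^1$, integrable and log-concave, but not exponential. Put $\kappa=-\eta'(0)/\eta(0)$ and $A=\int_0^\infty\eta$. Log-concavity gives $\kappa A<\eta(0)$, so we can choose $\gamma>1$ with $\gamma\kappa A<\eta(0)$. Let $J$ be the least integer with $J\eta(0)>c^*(P)$. After the pause, fire $J$ nearly coincident spikes, and one more after a time $\gamma P$. As $P\to0$, $J[\eta(0)-\eta(\gamma P)]\to\gamma\kappa A<\eta(0)$. For small $P$ the final spike therefore sets a strict calcium record, and a step function $d$ halts the burst there. Thus $L/\bar t\to\gamma>1$, and no bound of order $1/\langle M\rangle$ holds.

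2. *Halting must be governed by one level.* Take two pools with transients $e^{-u/\tau_1}$ and $e^{-u/\tau_2}$, where $\tau_1<\tau_2$, and choose $1<\gamma<\min(2,\tau_2/\tau_1)$. Use the same train, with $c_1^*(P)+1\le J<c_1^*(P)+2$. As $P\to0$, the final level of pool $j$ is $J+1-\gamma\tau_1/\tau_j+o(1)$. Halt when pool 1 exceeds $c_1^*(P)$ and pool 2 is at least at its final level. The first condition fails during the regular stretch, and the second during the volley. Both hold at the final spike, so again $L/\bar t\to\gamma$.

3. *The next-to-last interval obeys no such bound.* For a single exponential and $P>\tau\ln2$, we have $c^*(P)<2a$. A close doublet then sets a calcium record, however long the pause before it.

In conclusion, under hypotheses 1 and 2, spike times alone bound the memory of the variable that ends a burst:
$$
\tau>\langle M\rangle L-\langle B\rangle .\tag{9}
$$
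The same holds if halting is governed by a depressing synapse [14], whose depleted fraction obeys $w_0=U$ and $w_n=U+(1-U)w_{n-1}e^{-t_n/\tau}$ with $0<U<1$. This recursion is (1) with every interval lengthened by $-\tau\ln(1-U)$, a shift that leaves $L-\bar t$ unchanged.

The two halting scenarios discussed in [9] can thus be confronted without fitting any noise parameter. With $t_{Ca}=0.33$ s and fifty intervals per burst, the calcium mechanism allows the mean last interval to exceed $\bar t$ by less than 7 ms. An excess of 50% would instead require a recovery time longer than half the mean burst duration, or a failure of the hypotheses. Violating the bound rules out the calcium model, although satisfying it does not rule out slow depression. It would be interesting to apply this test to the recordings of [8].

---

**References and notes**

[1] J. Tabak, W. Senn, M. J. O'Donovan and J. Rinzel, J. Neurosci. **20**, 3041 (2000).

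[2] B. S. Gutkin, C. R. Laing, C. L. Colby, C. C. Chow and G. B. Ermentrout, J. Comput. Neurosci. **11**, 121 (2001).

[3] X.-J. Wang, J. Neurophysiol. **79**, 1549 (1998); Y.-H. Liu and X.-J. Wang, J. Comput. Neurosci. **10**, 25 (2001).

[4] E. Urdapilleta, *Onset of negative interspike interval correlations in adapting neurons*, arXiv:1110.0452.

[5] T. Schwalger and B. Lindner, *Patterns of interval correlations in neural oscillators with adaptation*, arXiv:1303.1018.

[6] W. Braun, R. Thul and A. Longtin, *Evolution of moments and correlations in non-renewal escape-time processes*, arXiv:1704.08669.

[7] J. Brémont, *Beyond Poisson: first-passage asymptotics of renewal shot noise*, arXiv:2510.21670.

[8] C. Wyart, S. Cocco, L. Bourdieu, J.-F. Léger, C. Herr and D. Chatenay, J. Neurophysiol. **93**, 3370 (2005).

[9] S. Cocco, *Role of calcium and noise in the persistent activity of an isolated neuron*, arXiv:q-bio/0406010.

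[10] In the notation of [9], $d(c)=\prod_j\bar p(j|c)$, where $\bar p(j|c)$ is the probability that the $j$th miniature is smaller than the amplitude $s_m(j|c)$ needed to fire. The product runs over a fixed silent window $t_{\max}$, of any length, after which the burst is declared over. More calcium only strengthens the hyperpolarizing current, so $s_m$, $\bar p$ and $d$ are nondecreasing in $c$. With several exponentials, $c_n$ no longer determines the later decay of calcium. Hypothesis 2 is then a modeling assumption, and does not follow from the membrane equation.

[11] T. Kaluza, Math. Z. **28**, 161 (1928).

[12] H.-L. Liao, T. Tang and T. Zhou, arXiv:2011.13383; Y. Feng and L. Li, arXiv:2304.06293, Lemma 4.3.

[13] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities* (Cambridge University Press, 1934), Chap. X.

[14] M. V. Tsodyks and H. Markram, Proc. Natl. Acad. Sci. USA **94**, 719 (1997).
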